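# Forgettable Means Linear: The Accuracy Limit of Low-Storage, Server-Only Federated Unlearning in High-Dimensional Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In server-only federated unlearning, the server must erase clients using only what it stored during training. Forgettable Federated Linear Learning does this by linearizing a pre-trained network and keeping one gradient per client. We determine how much accuracy any design of this kind can retain.

We study noisy multi-index models with Gaussian inputs in dimension $d$. There are $C\to\infty$ IID clients with $n$ examples each, $Cn$ is proportional to $d$, and a random constant fraction of the clients leave. The architecture and the training procedure are arbitrary. Removal is certified either by vanishing $L^2$ distance to retraining, or by $(\varepsilon,\delta)$-indistinguishability with bounded $\varepsilon$ and vanishing $\delta$.

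We prove that with $o(d\min\{C,n\})$ stored bits per client, no learner is asymptotically more accurate than one linearized step from the pre-trained model. That step supports exact unlearning with $O(d\log d)$ bits per client. If the step carries no signal and $C$ is polynomial in $d$, any constant improvement over the pre-trained features requires $\Omega(d^2)$ bits, the order of the number of entries in the training set. For linear regression we find the storage–risk trade-off below $d^2$ bits: each further round of optimal training multiplies the storage by about $C$. The proofs rest on a higher-order fingerprinting lemma.

## I. Introduction

Federated Learning (FL) trains a shared model on data that remains with the clients. When some clients withdraw or prove harmful, Federated Unlearning (FU) must remove their contribution. By then, neither these *target clients* nor the *retained clients* may be available.

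Jin, Chen, Zhang and Li [1] therefore ask for certified unlearning that runs on the server alone, with little storage. Their framework, F²L², trains a linearization of a pre-trained network and keeps the clients' last gradients. It removes a client by a Newton step with a surrogate Hessian. They name nonlinear extensions as future work.

Existing theory, reviewed in Supplementary Material B, does not say how far this program can go.

- **Guarantees concern particular algorithms.** The analyses in [1]–[5] do not show whether linearization is a convenience or a necessity.
- **Storage lower bounds fix the learner or the dataset.** They concern prescribed learning rules [6] or worst-case data [7], [8]. A designer can change the rule, and the data may well be IID.
- **Risk lower bounds do not vary the storage.** They allow no side information [9], arbitrary side information [10], or a prescribed set of statistics [11].

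This leads to our question.

> *Over all architectures and training procedures, how accurate can a federated model be if a server with limited storage must certifiably unlearn clients on its own?*

We answer it for noisy Gaussian multi-index models, with a growing number of IID clients and a total sample size proportional to $d$. For a constant fraction of random departures, our contributions are as follows.

- **One linear step is optimal (Theorem 1).** With $o(d\min\{C,n\})$ bits per client, the risk of every certified learner of bounded norm is asymptotically the risk of one linearized step plus the squared distance to that step. This includes learners that train for arbitrarily many rounds.
- **Feature learning can require storage of the size of the data (Theorem 2).** Suppose the missing features are invisible to the linearized step and $C\ge d^\gamma$ for some $\gamma>0$. Then no certified learner with $o(d^2)$ bits improves asymptotically on the pre-trained features.
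- **The storage–risk trade-off for least squares (Theorem 3).** Below $d^2$ bits, storing about $C^k$ vectors buys exactly the accuracy of $k$ rounds of Bayes-optimal message passing.

All three lower bounds hold for honest clients and typical data.

Sec. II defines the model. Sec. III presents the optimal pipeline and the theorems, and Sec. IV gives examples. The supplementary material contains the notation, related work and complete proofs.

## II. Preliminaries

### A. Data Model and Federation

An example is a triple $(t,x,y)$. The variable $t$ holds the features that pre-training has already found, and it has an arbitrary fixed law. The rest of the input is $x\sim N(0,I_d)$, independent of $t$. The label $y$ is a scalar or a vector of fixed length. It depends on $t$ and on $r$ missing features
$$z=\Theta^\top x,\qquad \Theta=[\theta_1,\dots,\theta_r]\in\mathbb R^{d\times r}.$$
The entries of $\Theta$ are IID $N(0,1/d)$. Write $\omega=(t,y)$, and let $p(\omega\mid z)$ be its density with respect to a $\sigma$-finite measure. Both $r$ and $p$ are fixed and known to the learner.

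**Assumption (Noisy labels).** The density $p(\omega\mid z)$ is positive and locally Lipschitz in $z$. The score $s=\nabla_z\log p$ satisfies $\sup_z\mathbb E[\|s\|^2\mid z]<\infty$. The function $u(t,z)=\mathbb E[y\mid t,z]$ is Lipschitz in $z$, uniformly in $t$, and $\mathbb E\|u(t,0)\|^2<\infty$.

We make this assumption throughout. It covers Lipschitz networks of any depth on top of $(t,z)$, with softmax labels or additive Gaussian noise.

A predictor is any square-integrable function $f(t,x)$, and $\|f\|$ is its $L^2$ norm over a fresh input. Its excess mean squared error (MSE) is
$$\mathcal R(f)=\|f-u_\Theta\|^2,\qquad u_\Theta(t,x)=u(t,\Theta^\top x).$$

Each of $C$ clients holds $n$ examples, which are IID given $\Theta$. Let $D$ be the full dataset. After training, each client independently becomes a target with probability $\rho\in(0,1/2]$. The retained clients form the set $S$ and hold the data $D_S$. All limits are taken with
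$$d\to\infty,\qquad C\to\infty,\qquad (1-\rho)Cn/d\to\alpha\in(0,\infty).$$
Unless stated otherwise, $\rho$ may depend on $d$.

### B. Server-Only Certified Unlearning

A *learner* is any randomized map from $(S,D_S)$ to a predictor $f$. Its output is the result of retraining.

**Definition (Forgettable learner).** The learner is *forgettable with $B$ bits* if there are randomized maps
$$D\mapsto M\in\{0,1\}^B,\qquad (M,S)\mapsto f^-$$
that satisfy at least one of the following certificates.

- **(C1) Distance.** For some coupling of $f$ and $f^-$ given $(D,S)$, we have $\|f-f^-\|=o_P(\rho)$.
- **(C2) Indistinguishability.** There are $\varepsilon=O(1)$ and $\delta=o(1)$ such that every event $E$ satisfies
$$\Pr[(D,S,f)\in E]\le e^\varepsilon\Pr[(D,S,f^-)\in E]+\delta.$$

We always take $B\ge d$. The maps may use unlimited computation and may share randomness that is independent of $(\Theta,D,S)$. In particular, unlabeled server data is free.

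For fixed $\rho$, (C1) asks that the removal error vanish. It is the predictor version of the weight-distance certificate in [1]. Condition (C2) is an average-case version of the certificate in [2], [3]. When $\rho C\to\infty$, it follows from a worst-case guarantee for up to $2\rho C$ targets.

## III. The One-Step Pipeline

### A. Federated Linear Training

Let $\mu$ be the law of $(\omega,z)$ when $z\sim N(0,I_r)$. Define
$$\psi(\omega)=\mathbb E_\mu[z\mid\omega],\qquad \Lambda=\mathbb E_\mu[\psi\psi^\top],\qquad \Sigma=(I_r+\alpha\Lambda)^{-1}.$$
Client $c$ sends the single matrix
$$G_c=\frac1d\sum_{a\in c}x_a\psi(\omega_a)^\top .$$
Up to the factor $1/d$, this is the log-likelihood gradient at the pre-trained point $\Theta=0$, in the working model $z\sim N(\Theta^\top x,I_r)$. For linear regression it is a multiple of the MSE gradient.

The server clips the entries to $[-d,d]$, rounds them to multiples of $d^{-3}$, and stores them.

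### B. Removal

The server discards $G_c$ for each target. It then takes one regularized Newton step with the population curvature:
$$\Theta_{\rm lin}=\sum_{c\in S}G_c\,\Sigma,\qquad f_{\rm lin}(t,x)=\bar u(t,\Theta_{\rm lin}^\top x).$$
Here $\bar u(t,m)=\mathbb E\,u(t,m+m')$ with $m'\sim N(0,\Sigma)$.

This procedure has the summation form of Cao and Yang [12]. For every dataset and request, the state and the model equal those obtained without the targets. We show below that its risk converges to
$$R_{\rm lin}=\mathbb E\|u(t,m+m')-\bar u(t,m)\|^2,$$
where $t$, $m\sim N(0,I_r-\Sigma)$ and $m'\sim N(0,\Sigma)$ are independent.

### C. Theoretical Properties

**Theorem 1 (One linear step is optimal).** Suppose $B=o(\rho^2d\min\{C^2,d\})$. Equivalently, the server stores $o(\rho^2d\min\{C,n\})$ bits per client. Every learner that is forgettable with $B$ bits and has $\|f\|=O_P(1)$ satisfies
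$$\mathcal R(f)=R_{\rm lin}+\|f-f_{\rm lin}\|^2+o_P(1).\tag{1}$$
The one-step pipeline unlearns exactly, stores $O(d\log d)$ bits per client, and has risk $R_{\rm lin}+o_P(1)$.

The two statements match whenever $\rho^2\min\{C,n\}\gg\log d$. Across the whole range between these two budgets, the optimal risk is $R_{\rm lin}$ and the optimal predictor is asymptotically unique.

If $\Lambda=0$, then $f_{\rm lin}$ is the best predictor that uses $t$ alone. In this case the lower bound extends to larger budgets.

**Theorem 2 (No feature learning).** Let $\Lambda=0$ and fix $\rho$. Suppose $B=o(d\min\{C^k,d\})$ for some fixed integer $k\ge1$. Then (1) holds for every learner that is forgettable with $B$ bits and has $\|f\|=O_P(1)$. In particular, if $C\ge d^\gamma$ for a fixed $\gamma>0$, this holds for every $B=o(d^2)$.

For least squares, we determine what the larger budgets buy.

**Theorem 3 (Storage–risk trade-off).** Let $r=1$ and $y=\theta^\top x+\sigma\zeta$, with $\zeta\sim N(0,1)$ and $\sigma>0$. Fix $\rho$ and an integer $k\ge0$. Define
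$$R_0=1,\qquad R_{j+1}=\frac{\sigma^2+R_j}{\alpha+\sigma^2+R_j}.$$

1. Every learner that is forgettable with $o(d\min\{C^{k+1},d\})$ bits has $\liminf\mathbb E\mathcal R(f)\ge R_k$.
2. Some learner unlearns exactly with $O(C^kd\log d)$ bits and has $\mathbb E\mathcal R(f)\to R_k$.

Thus, let $C=d^{\gamma+o(1)}$ and $B=d^{1+\beta+o(1)}$, where $\gamma>0$, $0<\beta<1$ and $\beta/\gamma$ is not an integer. The optimal limiting risk is then $R_{\lfloor\beta/\gamma\rfloor}$.

The proofs are in Supplementary Material C. They use sums over *paths* of distinct examples, roughly
$$x_{a_k}\langle x_{a_k},x_{a_{k-1}}\rangle\cdots\langle x_{a_2},x_{a_1}\rangle .$$

Classical fingerprinting shows that an accurate estimator correlates with paths of length one. We show that an estimator which beats the linear step must also correlate with paths of length two. In the settings of Theorems 2 and 3, the argument continues to longer paths.

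A retrained model has this correlation only for paths inside $S$. The server must reproduce that pattern for a set $S$ it did not know in advance. For length $k$ and fixed $\rho$, doing so takes $\Omega(d\min\{C^k,d\})$ bits.

### D. Analysis

- **Consequence for F²L².** Theorem 1 supports both linearization and the storage of one gradient per client. It also shows that taking this gradient at the pre-trained point is already optimal. At this budget, any accuracy gained from further training rounds rules out both certificates. This is consistent with the bound in [1], which contains a difference of Gram matrices. That difference does not vanish when the sample size is proportional to $d$.
- **Storage.** For fixed $\rho$ and $C\ge n$, Theorem 1 covers every budget $o(d^2)$, while the raw data has $\Theta(d^2)$ entries. When $C^2\log d=o(d)$, Theorem 3 shows that its threshold $dC^2$ is sharp for linear regression, up to a logarithm.
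- **Scope.** The results are asymptotic and use Gaussian inputs and label noise. They do not cover a bounded number of departures, for which sharding [13] is available. They also do not cover targets who supply their data at removal time.

## IV. Examples

**A single neuron.** Let $y=|\theta^\top x|+\sigma\zeta$, with no pre-trained features. Symmetry gives $\Lambda=0$. Without a storage limit, a spectral method correlates with $\theta$ once $\alpha$ exceeds a constant [14]. By Theorem 2, for fixed $\rho$, $C\ge d^\gamma$ and $B=o(d^2)$, no forgettable learner asymptotically beats the best constant predictor. This holds for every fixed $\alpha$.

**Two neurons.** Let $y=z_1+|z_2|+\sigma\zeta$. Then $\psi_2=0$. At the budget of Theorem 1, the optimal model partly learns the first neuron and does not learn the second.

**Least squares.** Theorem 3 gives the following values for $\alpha=4$ and $\sigma^2=0.01$, provided $C\gg\log d$ and $C^3\log d=o(d)$.

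| Stored vectors | $O(C)$ | $O(C^2)$ | $O(C^3)$ |
|---|---|---|---|
| Optimal limiting risk | 0.202 | 0.050 | 0.015 |

The sequence $R_k$ decreases strictly, here to about $0.0033$. Optimally tuned ridge regression is the posterior mean, so its limiting risk is below every $R_k$. It is therefore not forgettable at any budget in Theorem 3(1), even though the clients are IID and the server knows the population Hessian.

## V. Conclusion

In high-dimensional Gaussian models with noisy labels and many random departures, a low-storage server can certify no more accuracy than one linearized step provides. Greater accuracy requires better pre-trained features, more data, more storage or client cooperation.

Three questions remain open: non-Gaussian inputs, the trade-off for general nonlinear models beyond $dC^2$ bits, and removal with the help of the targets.

## Supplementary Material

### A. Notation Table

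| Notation | Description |
|---|---|
| $N=Cn$, $X$ | number of examples, and the $N\times d$ input matrix |
| $S$, $J$ | retained clients, retained examples |
| $g(a)$ | $g(\omega_a,z_a)$ for example $a$ |
| $s_i$, $\psi_i$, $z_i$ | coordinates of $s$, $\psi$, $z$ |
| $e_i$, $\partial_i$ | $i$th unit vector of $\mathbb R^r$, derivative in $z_i$ |
| $\Pi$ | projection onto the columns of $\Theta$ |
| $\lesssim$ | inequality up to a factor independent of $d,C,n,\rho,B$ |

Matrix norms are operator norms unless marked otherwise.

### B. Related Work

1. **Certified removal.** Newton removal is analyzed in [2], [3] and is applied to linearized networks in [1], [15]. Exact methods use sums [12], shards [13] or $d\times d$ ridge statistics [4]. Gunn [5] sketches higher derivatives to predict the effect of deletions under a stability assumption. Our upper bounds combine the summation form with known estimators. The lower bounds are our contribution.

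2. **Storage lower bounds.** These are the closest works. Ghazi et al. [7] and Cherapanamjeri et al. [8] study empirical risk minimization and realizability testing on worst-case datasets. Radić et al. [6] bound memorization in terms of a given learner's retraining targets. In these works the request includes the deleted examples, whereas ours contains only client names. To our knowledge, no earlier result determines the optimal test risk over all learners at a given server-only storage budget.

3. **Statistical limits and features.** Risk bounds under fixed information models appear in [9]–[11]. Dolgova et al. [16] show that deletion can make retraining learn new features, which unlearning methods may miss.

4. **Proof ideas.** The length-one case of Lemma 6 is the fingerprinting or score identity [17], [18]. Sums over self-avoiding paths are a standard tool in estimation [22]. The recursion for $R_k$ is the state evolution of approximate message passing [19], which is known to limit first-order methods [20]. The range of $\Lambda$ is the subspace that one such iteration can learn [21]. In our lower bounds, the same quantities arise from storage alone, with no restriction on the training algorithm.

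### C. Proofs

#### 1) Notation and definitions

Put
$$\tilde x_a=(I-\Pi)x_a,\qquad Q_a=\tilde x_a\tilde x_a^\top-(I-\Pi).$$
Let $\mathcal G$ be generated by $\Theta$ and all pairs $(\omega_a,z_a)$. Given $\mathcal G$ and $S$, the $\tilde x_a$ are independent standard Gaussian vectors in the orthogonal complement of $\Theta$.

For a set $J'$ of examples, write
$$L_{J'}(g)=\frac1d\sum_{a\in J'}g(a)x_a,\qquad \tilde L_{J'}(g)=(I-\Pi)L_{J'}(g).$$
We omit the subscript when $J'=J$. The *path sums* are
$$T_k(g_1,\dots,g_k)=d^{-k}\sum_{\substack{a_1,\dots,a_k\in J\\ \text{distinct}}}g_1(a_1)\cdots g_k(a_k)\,Q_{a_k}\cdots Q_{a_2}\tilde x_{a_1}.$$
In particular, $T_1=\tilde L$.

Let $\mathcal H$ be the space of bounded functions of $(\omega,z)$ that are $C^1$ in $z$ with bounded gradient. Let $\mathcal B$ be the space of functions with $\mathbb E[g^2\mid z]\lesssim1+\|z\|^2$. Let $q(\omega,z)$ be the density of $\mu$. For $h\in\mathcal H$, define
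$$A_ih=\partial_ih+(s_i-z_i)h=\partial_i(hq)/q\in\mathcal B.$$
Differentiating $\int p=1$ and integrating by parts in $z$ give
$$\mathbb E_\mu[s\mid z]=0,\qquad \mathbb E_\mu[s\mid\omega]=\psi,\qquad \mathbb E_\mu[z\,A_ih]=-\mathbb E_\mu[h]\,e_i.\tag{2}$$

A *probe* is a randomized function $W$ of $(S,D_S)$ with values in the unit ball of $\mathbb R^d$. A *multiplier* is a function $\phi(\Theta,S,D_S,W)\in[-1,1]$ that is $C^1$ in $\Theta$, with gradient bounded uniformly in $d$.

Given a probe, call a random vector $V$ *null* if $\mathbb E\|V\|^2=O(1)$ and
$$\mathbb E[\phi\langle W,V\rangle]\to0\quad\text{for every multiplier }\phi.$$
Null vectors form a linear space. This space is closed under approximation: an $L^2$-bounded $V$ is null if, for each $\eta>0$, some null $V'$ has $\limsup\mathbb E\|V-V'\|\le\eta$. In particular, $L^2$-bounded terms of size $o_P(1)$ can be dropped.

#### 2) Some technical lemmas

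We use the following standard Gaussian facts [23]. The variables $\|\Theta\|$ and $\|X\|/\sqrt d$ have bounded moments of every order. Also, $\Theta^\top\Theta=I+O_P(d^{-1/2})$ and $\max_a|\|x_a\|^2/d-1|=o_P(1)$.

**Lemma 4 (Basic estimates).**

(a) Let $g,g'\in L^2(\mu)$, and let $J',J''$ be independent of $(\Theta,D)$. Then
$$\Theta^\top L_{J'}(g)=\frac{|J'|}d\,\mathbb E_\mu[zg]+o_P(1),$$
$$\langle\tilde L_{J'}(g),\tilde L_{J''}(g')\rangle=\frac{|J'\cap J''|}d\,\mathbb E_\mu[gg']+o_P(1).$$

(b) Let $w$ assign weights to $k$-tuples of distinct examples, independently of the $\tilde x_a$ given $\mathcal G$. Then
$$\mathbb E\Big\|d^{-k}\sum_a w(a)\,Q_{a_k}\cdots Q_{a_2}\tilde x_{a_1}\Big\|^2\lesssim d^{-k}\,\mathbb E\sum_a w(a)^2.$$
Consequently, $\limsup\mathbb E\|T_k(g_1,\dots,g_k)\|^2\lesssim\mathbb E_\mu g_1^2$ for $g_1\in\mathcal B$ and fixed bounded $g_2,\dots,g_k$.

*Proof.* (a) Given $\Theta$, the $\chi^2$-divergence of the pairs $(\omega_a,z_a)$ from $\mu^{\otimes N}$ is
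$$\det\big(I-(\Theta^\top\Theta-I)^2\big)^{-N/2}-1=O_P(1).$$
Hence the weak law of large numbers under $\mu$ transfers to these pairs. This gives the first claim. Given $\mathcal G$ and the two sets, the vectors in the second claim have $d-r$ IID Gaussian coordinate pairs. Their variances are $O_P(1/d)$ and their covariance is $d^{-2}\sum_{J'\cap J''}g(a)g'(a)$. The second claim follows.

(b) The factors of a path are conditionally independent and centered. So two paths are orthogonal unless they use the same set of examples. Since $\mathbb E[Q_a^2\mid\mathcal G]=(d-r+1)(I-\Pi)$, each path has second moment at most $d^k$. Apply Cauchy–Schwarz to the $k!$ paths on each set.

Finally, the law of $z_a$ converges to $N(0,I_r)$ in total variation and has bounded fourth moments. Thus $\mathbb Eg_1(a)^2\to\mathbb E_\mu g_1^2$ for $g_1\in\mathcal B$. ∎

**Lemma 5 (Density).** Every $g\in L^2(\mu)$ with $\mathbb E_\mu[g\mid\omega]=0$ is an $L^2(\mu)$ limit of functions $\sum_iA_ih_i$ with $h_i\in\mathcal H$.

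*Proof.* Let $v\in L^2(\mu)$ be orthogonal to all $A_ih$. Take $h=1_E(\omega)\chi(z)$, where $E$ is any event and $\chi$ ranges over a countable dense family of smooth compactly supported functions. For almost every $\omega$, we obtain
$$\int v\,\partial_i(\chi q)\,dz=0\quad\text{for all such }\chi\text{ and all }i.$$
The function $q(\omega,\cdot)$ is positive and locally Lipschitz, so $v(\omega,\cdot)$ is locally integrable. By approximation, the identity holds for all compactly supported Lipschitz $\chi$.

Taking $\chi=\chi'/q$ for a test function $\chi'$ shows that $v(\omega,\cdot)$ has zero distributional gradient. So $v$ depends on $\omega$ only, and it is orthogonal to $g$. ∎

#### 3) Fingerprinting along paths

The next lemma holds for every probe and does not involve unlearning.

**Lemma 6.** For each $i\le r$, the vector $\theta_i-T_1(s_i)$ is null. For $k\ge1$ and $h_1,\dots,h_k\in\mathcal H$, so is
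$$T_k(A_ih_1,h_2,\dots,h_k)+T_{k+1}(s_i,h_1,\dots,h_k).$$

*Proof.* Put $\Xi=\theta_i-L(s_i)$. The log-posterior of $\Theta$ given $(S,D_S,W)$ has gradient $-d\,\Xi$ in $\theta_i$. Let $\Phi$ be a vector field that is $C^1$ in $\Theta$, is bounded in $L^2$, and has integrable divergence. Integration by parts gives
$$\mathbb E\big[\phi\,\big(d^{-1}\operatorname{div}_{\theta_i}\Phi-\langle\Phi,\Xi\rangle\big)\big]=-d^{-1}\,\mathbb E\langle\nabla_{\theta_i}\phi,\Phi\rangle\to0.\tag{3}$$
Taking $\Phi=W$ shows that $\Xi$ is null. By (2) and Lemma 4(a), $L(s_i)=\tilde L(s_i)+o_P(1)$. This proves the first claim.

*Step 1: layers.* Assign each retained example independently and uniformly to one of $J_1,\dots,J_k$. Write $L_\ell=L_{J_\ell}$ and
$$H_\ell=\frac1d\sum_{a\in J_\ell}h_\ell(a)(x_ax_a^\top-I),\qquad \tilde H_\ell=\frac1d\sum_{a\in J_\ell}h_\ell(a)Q_a.$$
Write $H_{m:\ell}=H_m\cdots H_\ell$, and likewise for $\tilde H$. An empty product is $I$. All these matrices have norms with bounded moments.

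For $\ell\ge2$ and $P\in\{H_{\ell-1:1},\tilde H_{\ell-1:1}\}$, we claim that
$$\operatorname{tr}P=O_P(1),\qquad \max_{a\in J_\ell}|x_a^\top Px_a|=o_P(d).\tag{4}$$
Condition on everything except the $\tilde x_a$ in layer 1. Then $\operatorname{tr}\tilde H_{\ell-1:1}$ is centered, with variance $\lesssim N\|\tilde H_{\ell-1:2}\|_F^2/d^2=O_P(1)$. Each $H_m-\tilde H_m$ has rank at most $2r$, so the trace bound also holds without tildes.

The $x_a$ in layer $\ell$ are independent of $P$. The Hanson–Wright inequality and a union bound give $\max_a|x_a^\top Px_a-\operatorname{tr}P|=O_P(\sqrt{d\log d})$. This proves (4).

*Step 2: integration by parts.* Apply (3) to $\Phi=H_1\cdots H_kW$. We have $d^{-1}\operatorname{div}_{\theta_i}\Phi-\langle\Phi,\Xi\rangle=\langle W,V\rangle$, where
$$V=\sum_{\ell=1}^kH_{k:\ell+1}\,\frac1{d^2}\sum_{a\in J_\ell}\partial_ih_\ell(a)\,(x_ax_a^\top-I)H_{\ell-1:1}x_a-H_{k:1}\Xi.$$
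The norm of $V$, and of every vector in the rest of this proof, is at most a polynomial in $\|X\|/\sqrt d$ and $\|\Theta\|$ times $1+(d^{-1}\sum_a\|s(a)\|^2)^{1/2}$. By the assumption on $s$, all these vectors are bounded in $L^2$. Hence $V$ is null.

By (4) and the inequality $\|\sum_ac_ax_a\|\le\|X\|\|c\|$, the summands with $\ell\ge2$ are $o_P(1)$. The summand with $\ell=1$ is $H_{k:2}L_1(\partial_ih_1)+o_P(1)$. Expanding $H_1\Xi$ gives $V=H_{k:2}U+o_P(1)$, where
$$U=L_1(\partial_ih_1-z_ih_1)+\frac1d\sum_{a\in J_1}h_1(a)\,\theta_i+H_1\tilde L(s_i).$$

*Step 3: removing the teacher directions.* For $v$ orthogonal to $\Theta$,
$$\theta_j^\top H_\ell v=\langle\tilde L_\ell(z_jh_\ell),v\rangle,\qquad H_\ell v-\tilde H_\ell v=\Pi H_\ell v.\tag{5}$$
By (5), Lemma 4(a) and (2),
$$\Theta^\top U\to\frac\alpha k\big(\mathbb E_\mu[z\,A_ih_1]+\mathbb E_\mu[h_1]e_i\big)=0$$
in probability. So $U=\tilde U+o_P(1)$, where
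$$\tilde U=\tilde L_1(\partial_ih_1-z_ih_1)+\tilde H_1\tilde L(s_i).$$

We now replace $H_\ell$ by $\tilde H_\ell$ for $\ell=2,\dots,k$ in turn. Write
$$\tilde H_{\ell-1:2}\tilde U=v'+\tilde H_{\ell-1:1}\tilde L_\ell(s_i),$$
where $v'$ does not involve the $\tilde x_a$ in layer $\ell$. By conditional independence, $\langle\tilde L_\ell(z_jh_\ell),v'\rangle=O_P(d^{-1/2})$.

The inner product with the second term is a Gaussian bilinear form in layer $\ell$. Its conditional mean is $O_P(1/d)\cdot\operatorname{tr}\tilde H_{\ell-1:1}$, and its conditional variance is $O_P(1/d)$. It is therefore $o_P(1)$ by (4). Now (5) gives
$$V=\tilde H_{k:2}\tilde U+o_P(1).$$

*Step 4: repeated examples.* Expand $\tilde H_{k:1}\tilde L(s_i)$ as a sum over $a_\ell\in J_\ell$ and $b\in J$. The terms with $b=a_\ell$ add up to
$$\tilde H_{k:\ell+1}\,\frac1{d^2}\sum_{a\in J_\ell}h_\ell(a)s_i(a)\,Q_a\tilde H_{\ell-1:1}\tilde x_a.$$
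For $\ell\ge2$ this is $o_P(1)$ by (4). For $\ell=1$ it is $\tilde H_{k:2}\tilde L_1(h_1s_i)+o_P(1)$.

Let $V'$ be the sum of the terms with $b\notin\{a_1,\dots,a_k\}$. We have shown that $\tilde H_{k:2}\tilde L_1(A_ih_1)+V'$ is null. Neither $W$ nor $\phi$ depends on the layers. Averaging over the layers and multiplying by $k^k$ gives exactly the vector in the lemma. ∎

#### 4) A small state cannot reproduce long paths

**Lemma 7.** Fix $k\ge1$ and suppose $d\le B=o(\rho^kd\min\{C^k,d\})$. Let $W$ be a probe, and let $W^-$ be a randomized function of $(M,S)$ with $\|W^-\|\le1$. Suppose that either $\|W-W^-\|=o_P(\rho^{k/2})$, or (C2) holds for $(W,W^-)$. Then $T_k(g_1,\dots,g_k)$ is null for all $g_1\in\mathcal B$ and bounded $g_2,\dots,g_k$.

*Proof.* By Lemma 4(b) and truncation, we may assume that $g_1$ is bounded. The assumption on $B$ implies $\rho^kd\to\infty$.

Assign each *client* independently and uniformly to one of $k$ layers. Put $\xi_c=1$ for retained clients and $\xi_c=-(1-\rho)/\rho$ for targets. These weights are independent and centered, with variance at most $1/\rho$. Each example inherits the layer and the weight of its client. Define
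$$v_1=\frac1d\sum_{a\in\text{layer }1}\xi_ag_1(a)\tilde x_a,\qquad v_\ell=\frac1d\sum_{a\in\text{layer }\ell}\xi_ag_\ell(a)Q_av_{\ell-1}.$$
Let $v_k^S$ be the same vector with $\xi_c$ replaced by $1_{\{c\in S\}}$. Lemma 4(b) gives $\mathbb E\|v_\ell\|^2\lesssim\rho^{-\ell}$ and $\mathbb E\|v_k^S\|^2\lesssim1$.

*Step 1: the probe ignores the targets.* Write $v_k-v_k^S$ as a telescoping sum. Its $\ell$th term uses the weights $\xi$ below layer $\ell$, only targets in layer $\ell$, and only retained clients above it.

Condition on $\mathcal G$, $S$, $W$, the layers, and all $\tilde x_a$ except those of the targets in layer $\ell$. Those remaining vectors are still independent standard Gaussians. So the inner product of $W$ with the $\ell$th term is centered. Its conditional variance is at most
$$O_P(1)\,\|v_{\ell-1}\|^2\,d^{-2}\sum_a\xi_a^2=O_P(\rho^{-\ell}/d),$$
with $\|v_0\|$ read as 1. Hence
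$$\langle W,v_k-v_k^S\rangle=o_P(1).\tag{6}$$

*Step 2: the server cannot correlate with $v_k$.* We show that
$$\mathbb E\langle W^-,v_k\rangle^2\lesssim\frac1{\rho^kd}\Big(1+\frac B{\min\{C^k,d\}}\Big)\to0.\tag{7}$$

First we decouple. In layers $\ell\ge2$, take fresh standard Gaussian vectors $\hat x_a$ orthogonal to $\Theta$, and set
$$x'_a=(\tilde x_a+\hat x_a)/\sqrt2,\qquad x''_a=(\tilde x_a-\hat x_a)/\sqrt2.$$
Given $\mathcal G$, these two vectors are independent. The average of $2x'_ax_a''^\top$ over $\hat x_a$ is $Q_a$. In layer 1, put $x'_a=\tilde x_a$. By Jensen's inequality, it suffices to prove (7) with each $Q_a$ replaced by $x'_ax_a''^\top$. Call the resulting vectors $v'_\ell$.

Write $v'_\ell=X_\ell'^\top w_\ell$, where $X'_\ell$ has the rows $x'_a$ of layer $\ell$ and
$$w_{1,a}=\xi_ag_1(a)/d,\qquad w_{\ell,a}=\xi_ag_\ell(a)\langle x''_a,v'_{\ell-1}\rangle/d.$$
Let $\mathbb E_S$ average over $S$ only, and define
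$$K_\ell=\mathbb E_S[w_\ell w_\ell^\top],\qquad \Gamma_\ell=\mathbb E_S[v'_\ell v_\ell'^\top]=X_\ell'^\top K_\ell X'_\ell.$$
Given $\mathcal G$ and the layers, $X'_\ell$ is independent of $K_\ell$. Therefore
$$\mathbb E\operatorname{tr}\Gamma_\ell\le d\,\mathbb E\operatorname{tr}K_\ell,\qquad \mathbb E\|\Gamma_\ell\|\lesssim d\,\mathbb E\|K_\ell\|.$$

Since the $\xi_c$ are independent and centered, $K_\ell$ is block diagonal, with one $n\times n$ block per client. For $\ell=1$ this gives $\operatorname{tr}K_1\lesssim1/(\rho d)$ and $\|K_1\|\lesssim n/(\rho d^2)$.

For $\ell\ge2$, let $X''_c$ have the rows $x''_a$ of client $c$. Up to multiplication on both sides by a bounded diagonal matrix, the block of client $c$ is
$$\operatorname{Var}(\xi_c)\,d^{-2}\,X''_c\Gamma_{\ell-1}X_c''^\top.$$
For fixed $\Gamma\succeq0$, Chevet's inequality gives $\mathbb E\|X''_c\Gamma^{1/2}\|\le\sqrt{\operatorname{tr}\Gamma}+\sqrt{n\|\Gamma\|}$. Gaussian concentration then gives
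$$\mathbb E\max_c\|X''_c\Gamma^{1/2}\|^2\lesssim\operatorname{tr}\Gamma+(n+\log C)\|\Gamma\|.$$

By induction, $\mathbb E\operatorname{tr}K_\ell\lesssim\rho^{-\ell}/d$. The numbers $b_\ell=\rho^\ell d\,\mathbb E\|K_\ell\|$ therefore satisfy
$$b_1\lesssim\frac1C,\qquad b_\ell\lesssim\frac1d+\frac{n+\log C}d\,b_{\ell-1}.$$
Since $n/d\lesssim1/C$ and $C\lesssim d$, we obtain $b_\ell\lesssim C^{-\ell}+1/d$.

Now condition on $\mathcal G$, the layers, the internal randomness of the server, and all $x'_a,x''_a$ except $X'_k$. For a fixed state $m\in\{0,1\}^B$, put
$$F_m=\mathbb E_S\langle W^-(m,S),X_k'^\top w_k\rangle^2.$$
This is a positive semidefinite quadratic form in the Gaussian matrix $X'_k$. Its matrix is
$$\mathbb E_S[w_kw_k^\top\otimes W^-W^{-\top}]\preceq K_k\otimes I,$$
and its trace is at most $\operatorname{tr}K_k$. The chi-square moment generating function yields
$$\mathbb E\exp\Big(\frac{F_m}{4\|K_k\|}\Big)\le\exp\Big(\frac{\operatorname{tr}K_k}{2\|K_k\|}\Big).$$
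Summing over the $2^B$ states and using Jensen's inequality gives
$$\mathbb E\max_mF_m\le2\operatorname{tr}K_k+4B\|K_k\|.$$
The state $M$ is formed before $S$ is drawn. Hence $\mathbb E\langle W^-,v'_k\rangle^2=\mathbb EF_M\le\mathbb E\max_mF_m$, which proves (7).

*Step 3: using the certificate.* In the distance case,
$$|\langle W-W^-,v_k\rangle|=o_P(\rho^{k/2})\,O_P(\rho^{-k/2})=o_P(1).$$
In the other case, both outputs are independent of $\Theta$ and the layers given $(D,S)$. So (C2) extends to events that involve these variables. For every $\eta>0$,
$$\Pr[|\langle W,v_k\rangle|>\eta]\le e^\varepsilon\Pr[|\langle W^-,v_k\rangle|>\eta]+\delta.$$

In both cases, (7) gives $\langle W,v_k\rangle=o_P(1)$. By (6) and boundedness in $L^2$, we get $\mathbb E|\langle W,v_k^S\rangle|\to0$.

The average of $k^kv_k^S$ over the layers is the part of $T_k$ whose paths visit $k$ different clients. This part is therefore null. There are $O(N^k/C)$ other paths, and by Lemma 4(b) their sum has second moment $O(1/C)$. Hence $T_k$ is null. ∎

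#### 5) Main theoretical results

**Proof of Theorem 1.** Clipping is inactive with probability tending to one, and rounding changes $\Theta_{\rm lin}$ by $o(1)$. We therefore ignore both. We treat each coordinate of $f$ separately, so assume that $f$ is scalar.

Put $\Delta=\Theta-\Theta_{\rm lin}$. Lemma 4(a) gives $L(\psi_i)=\alpha\Theta\Lambda e_i+T_1(\psi_i)+o_P(1)$. It also gives the following limits in probability:
$$\Theta_{\rm lin}^\top\Theta_{\rm lin}\to I-\Sigma,\qquad \Delta^\top\Theta_{\rm lin}\to0,\qquad \Delta^\top\Delta\to\Sigma.\tag{8}$$
Since $u$ is Lipschitz, $\mathcal R(f_{\rm lin})\to R_{\rm lin}$ in probability. This proves the statement about the pipeline.

*Step 1: extracting a probe.* Fix $\tau\in(0,1)$ and define the Gaussian smoothing
$$P_\tau f(t,x)=\mathbb E_{x'}f\big(t,\sqrt{1-\tau^2}\,x+\tau x'\big),\qquad x'\sim N(0,I_d).$$
Draw a fresh shared input $(t_0,x_0)$, and put $G(f)=\nabla_xP_\tau f(t_0,x_0)$. This map is linear in $f$. Gaussian integration by parts and Bessel's inequality give
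$$\mathbb E_{t_0,x_0}\|G(f)\|^2\le\|f\|^2/\tau^2.$$
Let $W$ and $W^-$ be the projections of $G(f)$ and $G(f^-)$ onto the unit ball. They inherit (C1) by Markov's inequality, or (C2) by post-processing. So Lemma 7 applies with $k=2$.

*Step 2: the probe is orthogonal to $\Delta$.* By Lemma 7, $T_2(s_j,h)$ is null for all $j$ and all $h\in\mathcal H$. By Lemma 6, so is $T_1(A_jh)$.

Fix $i$ and put
$$Y=\Delta\Sigma^{-1}e_i=\theta_i+\alpha\Theta\Lambda e_i-L(\psi_i).$$
Then
$$Y=[\theta_i-T_1(s_i)]+T_1(s_i-\psi_i)+o_P(1).$$
Let $\eta>0$. By (2) and Lemma 5, there is $g=\sum_jA_jh_j$ with $\alpha\,\mathbb E_\mu(s_i-\psi_i-g)^2<\eta^2$. The vector $V=\theta_i-T_1(s_i)+T_1(g)$ is null. By Lemma 4(a), the event $E=\{\|Y-V\|\le\eta\}$ has probability tending to one.

Since $L(\psi_i)$ is a function of the retained data, $\phi=\tanh\langle W,Y\rangle$ is a multiplier. As $V$ is bounded in $L^2$,
$$\mathbb E\big[\langle W,Y\rangle\tanh\langle W,Y\rangle\,1_E\big]\le\eta+\mathbb E[\phi\langle W,V\rangle1_E]=\eta+o(1).$$
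The integrand on the left is nonnegative and $\eta$ is arbitrary. So $\langle W,Y\rangle=o_P(1)$ for each $i$, and hence
$$\Delta^\top W=o_P(1).\tag{9}$$

*Step 3: from probes to risk.* We have $G(f)=W\max\{1,\|G(f)\|\}$, and the second moment of $G(f)$ over $(t_0,x_0)$ is $O_P(1)$. Let $\Pi_\Delta$ project onto the columns of $\Delta$. Since $\Sigma\succ0$, (8) and (9) imply
$$\mathbb E_{t_0,x_0}\|\Pi_\Delta G(f)\|=o_P(1).$$

Let $\bar f$ be the average of $u_\Theta$ over the component $\Pi_\Delta x$, and put $v=u_\Theta-\bar f$. Then $\langle\bar f,v\rangle=0$. By (8), $\|\bar f-f_{\rm lin}\|=o_P(1)$, so $\|v\|^2\to R_{\rm lin}$ in probability.

Functions of a standard Gaussian vector satisfy $|\operatorname{Cov}(F,F')|\le\operatorname{Lip}(F')\,\mathbb E\|\nabla F\|$, by the Gaussian covariance identity. Applying this in the variable $\Pi_\Delta x$ gives
$$|\langle P_\tau f,v\rangle|\lesssim\|\Theta\|\,\mathbb E_{t_0,x_0}\|\Pi_\Delta G(f)\|=o_P(1).$$

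The operator $P_\tau$ is self-adjoint, and its Hermite expansion gives $\|v-P_\tau v\|\le\tau\|\nabla_xv\|\lesssim\tau\|\Theta\|$. Therefore
$$|\langle f,v\rangle|\lesssim\tau\|f\|\|\Theta\|+o_P(1)$$
for every fixed $\tau$. It follows that $\langle f,v\rangle=o_P(1)$. Expanding $\mathcal R(f)=\|(f-\bar f)-v\|^2$ proves (1). ∎

**Proof of Theorem 2.** Use the same probe. Since $\rho$ is fixed, Lemma 7 applies at length $k$. We show by downward induction on $j\le k$ that $T_j(s_i,h_2,\dots,h_j)$ is null for all $i$ and all $h_2,\dots,h_j\in\mathcal H$.

The case $j=k$ is Lemma 7. Suppose the claim holds for $j+1$. By Lemma 6, $T_j(A_lh,h_2,\dots,h_j)$ is null for all $l$ and all $h\in\mathcal H$. Since $\Lambda=0$, equation (2) gives $\mathbb E_\mu[s_i\mid\omega]=0$. Lemmas 5 and 4(b) then give the claim for $j$.

So $T_1(s_i)$ is null, and by Lemma 6 so is $\theta_i$. Here $\Delta=\Theta$, and the multiplier $\tanh\langle W,\theta_i\rangle$ yields (9). Step 3 of the previous proof applies unchanged. For the last statement of the theorem, take $k\ge1/\gamma$. ∎

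**Proof of Theorem 3.** *Lower bound.* Let $W$ be the projection of $\mathbb E_x[xf(x)]$ onto the ball of radius 2. This map is 1-Lipschitz in $f$, so Lemma 7 applies to the probe $W/2$ at length $k+1$. Bessel's inequality and the concentration of $\|\theta\|$ give
$$\mathbb E\mathcal R(f)\ge\mathbb E\|W-\theta\|^2-o(1).$$

Put $Z_j=T_j(z,1,\dots,1)$ and $E_j=T_j(\zeta,1,\dots,1)$. In this model $s=\zeta/\sigma$ and $A_1 1=s-z$. By Lemmas 6 and 7, the following vectors are null:
$$\theta-\frac{E_1}\sigma,\qquad \frac{E_j+E_{j+1}}\sigma-Z_j\quad(1\le j\le k),\qquad E_{k+1}.\tag{10}$$

The vectors $\theta,Z_1,E_1,\dots,Z_k,E_k$ are orthogonal for the inner product $\mathbb E\langle\cdot,\cdot\rangle$. Indeed, all paths are orthogonal to $\theta$, and paths of different lengths are orthogonal to each other. Also, $E_j$ is linear in the centered noise, on which $Z_j$ does not depend.

We next show that $\mathbb E\|Z_j\|^2$ and $\mathbb E\|E_j\|^2$ tend to $\alpha^j$. Consider two paths on the same set of examples.

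- If they are identical, their expected inner product is $(1+o(1))d^j$.
- If they start at different examples, it is zero by the symmetry $\tilde x_a\mapsto-\tilde x_a$.
- Otherwise, it is the expected trace of a product of the $Q_a$ with a crossing pairing. Expand it using $\mathbb E[Q_{ab}Q_{cd}]=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}$, where the subscripts denote matrix entries. A crossing pairing leaves at most $j-1$ free indices, so the trace is $O(d^{j-1})$.

Summing over the paths gives the limit $\alpha^j$.

Pass to a subsequence that attains $\liminf\mathbb E\mathcal R(f)$ and along which the limits
$$c_j=\lim\frac{\mathbb E\langle W,E_{j+1}\rangle}{\sigma\alpha^j},\qquad 0\le j\le k,$$
exist. Taking $\phi=1$ in (10) gives
$$c_k=0,\qquad \mathbb E\langle W,\theta\rangle\to c_0,\qquad \mathbb E\langle W,Z_j\rangle\to\alpha^{j-1}c_{j-1}+\alpha^jc_j.$$
Bessel's inequality now gives
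$$\liminf\mathbb E\|W-\theta\|^2\ge(1-c_0)^2+\sum_{j=1}^k\alpha^j\Big[\Big(\frac{c_{j-1}}\alpha+c_j\Big)^2+\sigma^2\Big(\frac{c_{j-1}}\alpha\Big)^2\Big].$$

Let $m_k$ be the minimum of the right side subject to $c_k=0$. Then $m_0=1$. For fixed $c_0$, the terms that involve $c_1,\dots,c_k$ form $\alpha$ times the problem of size $k-1$, with the initial 1 replaced by $-c_0/\alpha$. By homogeneity,
$$m_k=\min_{c_0}\Big[(1-c_0)^2+\frac{\sigma^2+m_{k-1}}\alpha\,c_0^2\Big]=\frac{\sigma^2+m_{k-1}}{\alpha+\sigma^2+m_{k-1}}.$$
Hence $m_k=R_k$.

*Upper bound.* For $k=0$, output zero. Otherwise, let $(X_S,y_S)$ be the retained data. Start from $\hat\theta^0=0$ and $w^{-1}=0$, and iterate
$$w^j=y_S-X_S\hat\theta^j+\frac{1-R_j}\alpha\,w^{j-1},\qquad \hat\theta^{j+1}=(1-R_{j+1})\Big(\hat\theta^j+\frac{X_S^\top w^j}{|J|}\Big).$$
This is approximate message passing with linear shrinkage. For a Gaussian design, the state evolution theorem [19, Theorem 1] gives the following. If $\|\hat\theta^j-\theta\|^2\to R_j$ and the next shrinkage factor is $\lambda$, then
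$$\|\hat\theta^{j+1}-\theta\|^2\to(1-\lambda)^2+\lambda^2(\sigma^2+R_j)/\alpha.$$
With $\lambda=1-R_{j+1}$, this limit equals $R_{j+1}$. After projecting $\hat\theta^k$ onto the ball of radius 2, its risk converges to $R_k$ in expectation as well.

The vector $\hat\theta^k$ is a polynomial of degree $k-1$ in $X_S^\top X_S/d$, applied to $X_S^\top y_S/d$. Its coefficients depend on the request only through $|S|$. Put $U_c=X_c^\top X_c/d$ and $g_c=X_c^\top y_c/d$. The server stores
$$U_{c_j}\cdots U_{c_2}g_{c_1}\qquad\text{for all }j\le k\text{ and all clients }c_1,\dots,c_j.$$
It clips the entries to $[-d,d]$ and rounds them to multiples of $d^{-k-2}$. This takes $O(C^kd\log d)$ bits and changes $\hat\theta^k$ by $o_P(1)$.

On a request, the server discards every vector whose index list contains a target. The remaining vectors are exactly those that the retained clients would have produced alone, and they determine the output. The removal is therefore exact. ∎
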